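# RANDOMLY NETWORKED POLICY GRADIENT PLAY IS ALTRUISTIC IN GENERAL-SUM MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what selfish policy gradient play computes when each agent's policy depends on its neighbors' policies through fixed random matrices. Every agent follows the gradient of its own value, and only parameters are communicated. We show that, in high dimension, the policies evolve as if the agents were altruists who weigh one another by personalized PageRank. The result holds for general state and action spaces and covers wide neural policies. As the coupling gain approaches one, every Markov game on a strongly connected network acquires an approximate potential, the centrality-weighted social welfare. Selfish play then finds approximately stationary points of welfare in polynomially many episodes. With a log barrier, it finds globally near-optimal policies in finite turn-based games. With weight decay and finite-dimensional base policies, it converges almost surely to an exact first-order equilibrium, with no potential assumed.

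***Index Terms*—** Markov games, policy gradient, altruism, random matrices

## 1. INTRODUCTION

Self-interested learners in a shared environment face two difficulties. Their learning may fail to converge, and it may converge to an outcome that is bad for everyone. Markov potential games remove the first difficulty by assumption and leave the second in place. Aydın and Eksin [1] proposed *networked policies*, which take the other agents' policies as arguments. Their convergence theorem assumes that the values have a potential *after* this coupling is introduced. It therefore does not say what the coupling does to a game, or whether it helps the agents.

We answer this question for random linear coupling in high dimension. Each agent's policy weights combine its own parameters with a random image of its neighbors' weights. An agent's parameters then reach every policy, along nearly orthogonal directions, and a selfish gradient step trains each of those policies in that agent's favor. We compute the strength of this effect (Theorem 1) and show that play follows the gradient dynamics of an altruistic game (Theorem 2). Near unit gain all the altruistic objectives nearly coincide, however sparse the network is. Play then ascends social welfare in every Markov game (Theorem 3 and Corollary 1). Weight decay turns the outcome into a first-order equilibrium (Theorem 4).

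Independent gradient play converges in Markov potential games [2, 3] but can cycle in general games [4]. Stationary Nash equilibria are PPAD-hard to approximate even in turn-based games [5]. Decentralized welfare maximization is possible when agents follow rules designed for that purpose [6, 7]. Programs that read one another have cooperative equilibria [8], which can be learned empirically after pretraining [9]. The closest work is by Todorov, ten Napel and Müller [10]. For scalar parameters in symmetric $2\times2$ games, they find the coupling at which the initial selfish gradient points toward cooperation. They leave larger populations and Markov games to future work. The utilities that we obtain are of the kind postulated by Bergstrom [11], and eigenvector centralities also describe efficient outcomes in [12]. Our analysis borrows the tangent kernel viewpoint [13] and gradient complexity [14]. Trace limits of the kind computed in Step 2 of Section 7.2 appear in [15].

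## 2. GENERAL-SUM MARKOV GAMES

There are $N\ge2$ agents, a measurable state space $\mathcal S$, and measurable action spaces $\mathcal A_j$. The transition kernel is arbitrary and the rewards satisfy $|r_i(s,a)|\le1$. The initial distribution is $\mu$ and the discount factor is $\gamma\in(0,1)$.

Agent $j$ has a model $F_j$ with weights $z_j\in\mathbb R^M$ and $A$ outputs. It plays

$$\pi_j(da\mid s;z_j)\propto\exp\Big(\sum_{k=1}^A F_j(s,k;z_j)\,\phi_{jk}(a)\Big)\nu_j(da),\tag{1}$$

where $\nu_j$ is a probability measure and $\sum_k|\phi_{jk}(a)|\le1$. This includes softmax policies and exponential families on continuous action sets. The values are

$$u_i(z)=\mathbb E\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad z=(z_1,\dots,z_N).$$

We write $\nabla$ for the gradient in $z$ and $\nabla_j$ for its $j$th block.

**Assumption 1** *Each $F_j(s,k;\cdot)$ is $C^2$. Its gradient and Hessian have norm at most $L$, where $L\ge1$.*

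**Definition 1 (Gradient complexity)** *For a bounded set $\mathcal T\subset\mathbb R^M$, let $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|$, where $\xi$ is standard Gaussian. The gradient complexity at radius $\varrho$ is $w(\mathcal T_\varrho)$, where*

$$\mathcal T_\varrho=\{\nabla F_j(s,k;x): j\le N,\ s\in\mathcal S,\ k\le A,\ \|x\|\le\varrho\}.$$

Let $\mathcal B(\mathcal T)\subset\mathbb R^{NM}$ be the product of $N$ copies of the closed convex hull of $\mathcal T\cup-\mathcal T$. Our results are informative when the gradient complexity is small compared with $\sqrt M$. In two basic cases it is bounded independently of $M$.

*Finite-dimensional policies.* If the models use only the first $m$ weights, then $w(\mathcal T_\infty)\le L\sqrt m$. The models are otherwise arbitrary. The remaining weights serve only to be read by the neighbors.

*Wide neural policies.* Let $\mathcal S$ lie in the unit ball of $\mathbb R^d$, let $M=And$, and put

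$$F_j(s,k;x)=n^{-1/2}\sum_{l=1}^n\pm\,\psi\big(\langle\omega_{jkl}+x_{kl},s\rangle\big).$$

Here the signs are fixed, $|\psi'|,|\psi''|\le1$, and $n^{-1}\sum_l\|\omega_{jkl}\|^2\le\Omega^2$. At $x=0$ the gradient is $(1+\Omega)$-Lipschitz in $s$ and vanishes at $s=0$. The Hessian has norm at most $n^{-1/2}$. The Sudakov–Fernique inequality therefore gives $w(\mathcal T_\varrho)\le2NA\sqrt d\,(1+\Omega+\varrho)$.

## 3. POLICY GRADIENT PLAY WITH RANDOMLY NETWORKED AGENTS

Let $P$ be an irreducible row-stochastic matrix with zero diagonal. Agent $j$ reads agent $i$ when $P_{ji}>0$. Fix a gain $g\in[0,1)$. Agent $j$ controls a parameter $\theta_j\in\mathbb R^M$, and the policy weights solve

$$z_j=\sqrt{1-g}\;\theta_j+\sum_iV_{ji}z_i.\tag{2}$$

The $M\times M$ matrices $V_{ji}$ have independent $N(0,gP_{ji}/M)$ entries. They are drawn once, without reference to the game. Gain zero gives independent policies, and gain one corresponds to the usual fan-in normalization of a random layer.

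Equation (2) makes each policy a function of the neighboring policies. Writing $V$ for the block matrix, its solution is

$$z=J\theta,\qquad J=\sqrt{1-g}\,(I-V)^{-1}.$$

Let $J_i$ be the $i$th block column of $J$. The gradient of agent $i$'s value in its own parameter is $J_i^\top\nabla u_i$.

Algorithm 1 is the method of [1] applied to these policies, with the roll-out lengths of [16] and an optional weight decay $\lambda\in[0,1]$. As in [1], the policy maps are public and agent $i$ holds an estimate $\hat\theta^i_t$ of the joint parameter. The step size is $\alpha_t=\alpha$ or $\alpha_t=\alpha/(t+1)$, where $0<\alpha\le1$.

**Algorithm 1** Start all parameters and estimates at zero. For $t=0,1,\dots$:

1. Each agent $j$ plays (1) with weights $(J\hat\theta^j_t)_j$.
2. Draw independent $T_1,T_2$ with $\mathbb P(T_1\ge n)=\gamma^n$ and $\mathbb P(T_2\ge n)=\gamma^{n/2}$. Run one episode through time $T_1+T_2$. Let $(s,a)$ be the state and joint action at time $T_1$.
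3. Each agent $i$ computes $\hat Q_i=\sum_{n=0}^{T_2}\gamma^{n/2}r_{i,T_1+n}$ and
$$d_{i,t}=\frac{\hat Q_i}{1-\gamma}\,\nabla\sum_j\log\pi_j(a_j\mid s;z_j)\Big|_{z=J\hat\theta^i_t}.$$
4. Each agent sets $\theta_{i,t+1}=(1-\lambda\alpha_t)\theta_{i,t}+\alpha_tJ_i^\top d_{i,t}$.
5. Neighbors exchange and update their estimates.

**Assumption 2** *There is $D\ge2$ such that, for all $i$ and $t$,*

$$\|\hat\theta_t^i-\theta_t\|\le D\sum_{n<t}(1-1/D)^{t-1-n}\|\theta_{n+1}-\theta_n\|.$$

The averaging rule of [1] has this property, since it propagates errors by substochastic matrices of spectral radius below one. Relaying parameters along shortest paths has it with $D=2N$.

Throughout, $C_0$ denotes a quantity bounded by a fixed polynomial in $N$, $L$ and $1/(1-\gamma)$. The letter $C$ also allows polynomial dependence on $D$ and $1/(1-g)$. Both may change from line to line, and neither depends on $M$. We put $z_t=J\theta_t$ and $\beta=\sqrt N(1-\sqrt g)^{-2}$. The symbol $\mathbb E_t$ denotes expectation given the history before episode $t$.

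**Lemma 1** *Suppose $\|J\|\le2\beta$.*

**a)** *Each $u_i$ is $C^2$. The quantities $|u_i|$, $\|\nabla u_i\|$, $\|\nabla^2u_i\|$ and $\|d_{i,t}\|$ are at most $C_0$.*

**b)** *If $\|z\|\le\varrho$, then $\nabla u_i(z)\in C_0\mathcal B(\mathcal T_\varrho)$. If $\|J\hat\theta_t^i\|\le\varrho$, then $d_{i,t}\in C_0\mathcal B(\mathcal T_\varrho)$.*

**c)** *The quantities $\|\theta_{t+1}-\theta_t\|$, $\|\hat\theta_t^i-\theta_t\|$ and $\|\mathbb E_td_{i,t}-\nabla u_i(z_t)\|$ are at most $C\alpha_t$.*

All proofs are in Section 7.

## 4. CONVERGENCE OF NETWORKED PLAY WITHOUT A POTENTIAL

**Definition 2 (Altruistic game)** *The relatedness matrix is*

$$R=(1-g)(I-gP)^{-1}.$$

*In the altruistic game, agent $j$ controls $z_j$ and receives $U_j=\sum_iR_{ji}u_i$.*

Row $j$ of $R$ is the personalized PageRank vector of agent $j$. Equivalently, $U_j=(1-g)u_j+g\sum_iP_{ji}U_i$, so each agent cares about the total utility of those it reads.

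Put $K_i=J_iJ_i^\top$. Step 4 of the algorithm gives

$$z_{t+1}=(1-\lambda\alpha_t)z_t+\alpha_t\sum_iK_id_{i,t}.\tag{3}$$

Gradient play in the altruistic game has the same form, with $K_i$ replaced by

$$\Lambda_i=\operatorname{diag}(R_{1i}I_M,\dots,R_{Ni}I_M).$$

Our first theorem says that models of low gradient complexity cannot distinguish these two matrices.

**Theorem 1 (PageRank law)** *Let $\mathcal T$ be a fixed subset of the ball of radius $L$ in $\mathbb R^M$. Let $p\in(0,1/2)$ and $M\ge C\log^3(M/p)$, and put*

$$\delta=\frac{w(\mathcal T)+\sqrt{\log(M/p)}}{\sqrt M}.$$

*With probability at least $1-p$, the matrix $I-V$ is invertible, $\|J\|\le2\beta$, and*

$$|v^\top(K_i-\Lambda_i)v'|\le C\delta\qquad\text{for all }i\text{ and all }v,v'\in\mathcal B(\mathcal T).\tag{4}$$

The event does not involve rewards or transitions, so one draw of $V$ serves all games.

For the next two theorems, run $T$ steps with $\lambda=0$ and $\alpha_t=\alpha$. Take $\mathcal T=\mathcal T_\varrho$ with $\varrho\ge C(1+\alpha T)$, suppose $\delta\le1$, and fix $V$ in the event of Theorem 1. Expectations are over the episodes.

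**Theorem 2 (Selfish play is altruistic)** *Let $y$ solve $\dot y_j=\nabla_jU_j(y)$ with $y(0)=0$. In every Markov game,*

$$\mathbb E\max_{t\le T}\ \sup_{j,s,k}\big|F_j(s,k;z_{j,t})-F_j(s,k;y_j(\alpha t))\big|\le Ce^{C\alpha T}\big(\sqrt\delta+\sqrt\alpha\big).$$

The models are not linearized in this statement. Their gradients may change substantially during training.

Let $\kappa$ be the stationary distribution of $P$. All its entries are positive. Define the welfare and a network constant by

$$W=\sum_i\kappa_iu_i,\qquad H=\|(I-P+\mathbf 1\kappa^\top)^{-1}\|_\infty,$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. If $P$ is doubly stochastic, $W$ is the average value. We have

$$R-\mathbf 1\kappa^\top=R(I-P)(I-P+\mathbf 1\kappa^\top)^{-1},\qquad R(I-P)=(1-g)(I-RP).$$

Since $RP$ is stochastic, it follows that

$$\|R-\mathbf 1\kappa^\top\|_\infty\le2(1-g)H.\tag{5}$$

Thus every $U_j$ approaches $W$ as $g\to1$. This gives a bound with no exponential factor.

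**Theorem 3 (Welfare ascent)** *In every Markov game,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla W(z_t)\|^2\le C_0H^2(1-g)^2+C\Big(\frac1{\alpha T}+\alpha+\delta\Big).\tag{6}$$

Choose $g$, $\alpha$, $T$ and $M$ in that order. For both examples of Section 2, the right side falls below $\varepsilon^2$ with polynomially many episodes and weights.

Stationarity can be strengthened in finite games. Call a game *additive* if, at each state, every reward and transition probability is a sum of terms that each depend on one agent's action. Turn-based games and linear public goods games are additive.

**Corollary 1 (Global optimality)** *Consider a finite game with $A$ actions per agent and $\mu_{\min}=\min_s\mu(s)>0$. Use the first $|\mathcal S|A$ entries of $z_j$ as softmax logits. Given $\varepsilon\in(0,1)$, let each agent $j$ add to its own objective the barrier*

$$\eta\sum_{s,a}\log\pi_j(a\mid s),\qquad\eta=\varepsilon(1-\gamma)\mu_{\min}/A.$$

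*One can choose $M$, $T$, $1/\alpha$ and $1/(1-g)$ polynomial in $N,|\mathcal S|,A,D,H$ and the reciprocals of $1-\gamma,\mu_{\min},\kappa_{\min},\varepsilon,p$ so that, with probability at least $1-2p$, a uniformly chosen iterate has the following properties.*

**a)** *No change in one agent's policy increases $W$ by more than $\varepsilon$.*

**b)** *If the game is additive, $W$ is within $\varepsilon$ of its maximum over all joint policies, including correlated and history-dependent ones.*

Without weight decay, the parameters need not settle when the policies do. Indeed, (4) gives

$$\|J_i^\top\nabla u_i\|^2=\sum_jR_{ji}\|\nabla_ju_i\|^2+O(C\delta),$$

so agents with conflicting interests keep pulling against each other. Weight decay charges a quadratic price for influence, as in quadratic voting [18], and brings this contest to rest.

**Theorem 4 (Exact convergence)** *Let $F_j(s,k;z_j)=\bar F_j(s,k;x_j^0+x_j)$, where $x_j$ consists of the first $m$ entries of $z_j$ and $\bar F_j$ does not depend on $M$. Fix any Markov game, any $P$, and any $\lambda\in(0,1]$. Let $\alpha_t=\alpha/(t+1)$.*

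*For Lebesgue almost every initialization $x^0$, there is $g_0<1$ with the following property. For each $g\in(g_0,1)$, with probability over $V$ tending to one as $M\to\infty$, the sequence $\theta_t$ converges almost surely to a point $\theta^*$ satisfying*

$$\nabla_{\theta_i}\Big[u_i(J\theta)-\frac\lambda2\|\theta_i\|^2\Big]_{\theta=\theta^*}=0\qquad\text{for every }i.\tag{7}$$

*If $\alpha\le1/C$, then also $\mathbb E\|\nabla W(J\theta^*)\|^2\le C_0\lambda$.*

Condition (7) is a first-order condition for the penalized game. It gives a Nash equilibrium of that game when each bracket is concave in $\theta_i$. The individual penalties need not be small, and $W$ does not include them.

## 5. A WORKED EXAMPLE

Consider a one-state game in which agent $j$ helps with probability $p_j$, the sigmoid of its first weight. Helping costs it $c_j>0$ and gives $b_{ij}$ to agent $i$, so that

$$u_i=-c_ip_i+\sum_{j\ne i}b_{ij}p_j.$$

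This game has the potential $-\sum_jc_jp_j$, and independent gradient play eliminates helping. In the flow of Theorem 2, however, the logit of agent $j$ has velocity

$$p_j(1-p_j)\Big(\sum_{i\ne j}R_{ji}b_{ij}-R_{jj}c_j\Big).$$

Hence $p_j\to1$ along the flow exactly when

$$\sum_{i\ne j}\frac{R_{ji}}{R_{jj}}\,b_{ij}>c_j.\tag{8}$$

This is Hamilton's rule [19], with relatedness supplied by the network. For two symmetric agents it reads $gb>c$. On an undirected ring of five agents with equal weights and $g=0.8$, each agent values its neighbors at $6/11$ and the other two agents at $4/11$.

**Remark 1** *When (8) holds for every agent, the limiting flow decreases the potential of the underlying game. That potential is therefore not a potential for the networked policies in the sense assumed in [1].*

## 6. CONCLUSION

Random coupling of high-dimensional policies turns selfish gradient play into altruistic gradient play with PageRank weights. A single gain moves the dynamics from independent learning to welfare maximization, in any Markov game and on any strongly connected network. Our results concern linear couplings that remain fixed during training, and they assume truthful exchange of parameters. Whether the effect survives when agents train the couplings or misreport their parameters remains open.

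## 7. APPENDIX

### 7.1. Proof of Lemma 1

The score of (1) is

$$\nabla_j\log\pi_j=\sum_k\big(\phi_{jk}(a)-\mathbb E_{\pi_j}\phi_{jk}\big)\nabla F_j(s,k;z_j).$$

The absolute values of its coefficients sum to at most $2$. Thus its norm is at most $2L$, and its derivative has norm at most $2L+L^2$. The log-likelihood of a trajectory through time $n$ consequently has gradient and Hessian bounded by $C_0(n+1)$. Differentiating $\mathbb E\,r_i(s_n,a_n)$ twice under the integral and summing against $\gamma^n$ proves the claims about $u_i$. Since $|\hat Q_i|\le(1-\sqrt\gamma)^{-1}$, part a) follows.

The pair $(s,a)$ has the normalized discounted occupancy distribution. The conditional mean of $\hat Q_i$ is the action value, because $\gamma^{n/2}\mathbb P(T_2\ge n)=\gamma^n$. By the policy gradient theorem, $d_{i,t}$ is unbiased when the estimates are exact. The score formula and convexity now give b).

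By induction, $\lambda\theta_{i,t}$ is a convex combination of zero and the vectors $J_i^\top d_{i,n}$. Hence each step has norm at most $C\alpha_t$. Assumption 2 and the inequality $\alpha_n\le(t-n+1)\alpha_t$ for $n<t$ bound the estimation errors by $C\alpha_t$. The weights used for acting and for scoring are then both within $C\alpha_t$ of $z_t$. The scores and $\nabla u_i$ are Lipschitz, so the bias is at most $C\alpha_t$. ∎

### 7.2. Proof of Theorem 1

We use three published results. In them, $c$ is an absolute constant.

**(F1)** [20, Theorem 1.2] Let $Y=Y_0+\sum_l\xi_lY_l$, where the $Y_l$ are symmetric $d\times d$ matrices and the $\xi_l$ are independent standard Gaussians. Let $Y_{\rm free}=Y_0\otimes1+\sum_lY_l\otimes s_l$, where the $s_l$ are free standard semicircular operators. Put $\sigma^2=\|\sum_{l\ge1}Y_l^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within $c(\sqrt{\upsilon\sigma}\log^{3/4}d+\upsilon t)$ of the spectrum of $Y_{\rm free}$.

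**(F2)** [21, Theorem 5.17] Let $M\ge3$. Under Haar measure on $SO(M)^N$, a centered function that is $1$-Lipschitz for the Frobenius norm has sub-Gaussian norm at most $c/\sqrt M$.

**(F3)** [22, Section 8.6] Let $(Z_v)$ be a centered process on a bounded set $\mathcal B\ni0$, with $Z_0=0$. Suppose $Z_v-Z_{v'}$ has sub-Gaussian norm at most $b\|v-v'\|$. Then $\sup_v|Z_v|\le cb\,(w(\mathcal B)+t\sup_{v\in\mathcal B}\|v\|)$ with probability at least $1-2e^{-t^2}$.

*Step 1: the resolvent is bounded.* Index the entries of $V$ by $a,b\le NM$. Let $\Sigma=(\sigma_{ab}^2)$ be the matrix of their variances. Its diagonal vanishes. The row sums of $\Sigma^k$ are $g^k$, and its column sums are at most $Ng^k$.

Represent the semicircular operators as $s_{ab}=\ell_{ab}+\ell_{ab}^*$, where the creation operators on the full Fock space satisfy $\ell_{ab}^*\ell_{a'b'}=\mathbf 1_{(a,b)=(a',b')}I$. With matrix units $E_{ab}$, the free model of $V$ is $X_++X_-$, where

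$$X_+=\sum_{a,b}\sigma_{ab}E_{ab}\otimes\ell_{ab},\qquad X_-=\sum_{a,b}\sigma_{ab}E_{ab}\otimes\ell_{ab}^*.$$

We have $X_-X_+=\sum_{a,b}\sigma_{ab}^2E_{ab}^2\otimes I=0$. Therefore

$$I-X_+-X_-=(I-X_-)(I-X_+).$$

For any vector $q$, direct multiplication gives

$$X_+^*\operatorname{diag}(q)X_+=\operatorname{diag}(\Sigma^\top q),\qquad X_-\operatorname{diag}(q)X_-^*=\operatorname{diag}(\Sigma q).$$

Iterating yields $\|X_+^k\|^2\le Ng^k$ and $\|X_-^k\|^2\le g^k$. Summing the two Neumann series gives $\|(I-X_+-X_-)^{-1}\|\le\beta$.

Apply (F1) to

$$Y=\begin{pmatrix}0&I-V\\I-V^\top&0\end{pmatrix}.$$

Here $\sigma^2\le N$ and $\upsilon^2\le2/M$, and the free spectrum avoids $(-1/\beta,1/\beta)$.

Let $V^{(a)}$ be $V$ with row $a$ set to zero. The same argument applies to it, since its variances are entrywise no larger. Put $G=(I-V)^{-1}$ and $G^{(a)}=(I-V^{(a)})^{-1}$. The hypothesis on $M$ and a union bound show that, with probability at least $1-p/3$, all these inverses exist and

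$$\|G\|\le2\beta,\qquad\max_a\|G^{(a)}\|\le2\beta.\tag{9}$$

*Step 2: the block traces are given by PageRank.* Put

$$\chi_{ji}=\|G_{ji}\|_F^2/M,\qquad\delta_0=\sqrt{\log(M/p)/M},$$

and let $\Pi_i$ project onto block $i$. Fix an index $a$ in block $j$. Let $v_a$ be row $a$ of $V$, and put $\epsilon_a=v_aG^{(a)}e_a$. The identities $G=I+VG$ and $G=G^{(a)}+G^{(a)}e_av_aG$ give

$$e_a^\top G=e_a^\top+\frac{v_aG^{(a)}}{1-\epsilon_a}.\tag{10}$$

The Gaussian vector $v_a$ is independent of $G^{(a)}$ and has covariance at most $I/M$. Condition on any $V^{(a)}$ with $\|G^{(a)}\|\le2\beta$. Gaussian concentration shows that, except with probability $p/(3NM)$, we have $|\epsilon_a|\le C\delta_0\le1/2$ and

$$\Big|\,\|v_aG^{(a)}\Pi_i\|^2-\frac gM\sum_kP_{jk}\|G^{(a)}_{ki}\|_F^2\Big|\le C\delta_0\qquad\text{for all }i.$$

With probability at least $1-2p/3$, these bounds hold for every $a$ together with (9).

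On that event, $G-G^{(a)}$ has rank at most one and norm at most $4\beta$. Replacing $G^{(a)}$ by $G$ in the last sum therefore changes that term by at most $C/\sqrt M$. Multiply (10) by $\Pi_i$ and take squared norms. The cross term is $2\,\mathbf 1_{i=j}\,\epsilon_a/(1-\epsilon_a)$, so

$$\|e_a^\top G\Pi_i\|^2=\mathbf 1_{i=j}+g(P\chi)_{ji}+O(C\delta_0).$$

Averaging over $a$ in block $j$ gives $\chi=I+gP\chi+O(C\delta_0)$ entrywise. Since $R$ is stochastic,

$$\max_{i,j}|(1-g)\chi_{ji}-R_{ji}|\le C\delta_0.\tag{11}$$

*Step 3: from traces to a uniform bound.* Let $O=\operatorname{diag}(O_1,\dots,O_N)$ be Haar distributed on $SO(M)^N$ and independent of $V$. The matrix $OVO^\top$ has the same law as $V$. Substituting it for $V$ preserves $\|J\|$ and replaces $K_i$ by $OK_iO^\top$. It is therefore enough to fix $V$ satisfying (9) and (11), and to prove (4) for $OK_iO^\top$ with probability at least $1-p/3$ over $O$.

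The mean of $OK_iO^\top$ is block diagonal, with $j$th block $(1-g)\chi_{ji}I_M$. By (11), this mean is within $C\delta_0$ of $\Lambda_i$ in operator norm. For $v\in\mathcal B(\mathcal T)$, let

$$Z_v=v^\top\big(OK_iO^\top-\mathbb E\,OK_iO^\top\big)v.$$

Then $Z_v-Z_{v'}$ is the centered version of $(v-v')^\top OK_iO^\top(v+v')$. As a function of $O$, this has Lipschitz constant at most

$$2\|K_i\|\,\|v+v'\|\,\|v-v'\|\le C\|v-v'\|.$$

By (F2), we may apply (F3) with $b=C/\sqrt M$. The set $\mathcal B(\mathcal T)$ has radius at most $L\sqrt N$ and complexity $Nw(\mathcal T)$. Thus $\sup_v|Z_v|\le C\delta$ for all $i$, with probability at least $1-p/3$. Finally, $(v\pm v')/2\in\mathcal B(\mathcal T)$, so polarization gives (4). ∎

### 7.3. Proof of Theorem 2

Put $\tau=\alpha T$ and $\mathcal B=\mathcal B(\mathcal T_\varrho)$. Using the samples of the actual run, define

$$\bar y_{t+1}=\bar y_t+\alpha\sum_i\Lambda_id_{i,t},\qquad\bar y_0=0.$$

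By Lemma 1 and the choice of $\varrho$, the vectors $z_t$, $\bar y_t$ and $J\hat\theta_t^i$ have norm at most $\varrho-1$ for $t\le T$. In particular, $d_{i,t}\in C_0\mathcal B$. Summing (4) along (3) gives

$$|\langle v,z_t-\bar y_t\rangle|\le C\tau\delta\qquad\text{for all }v\in\mathcal B.\tag{12}$$

Integrating $\nabla F_j$ along a segment shows that the outputs at $z_t$ and $\bar y_t$ differ by at most $C\tau\delta$.

The two points need not be close in norm, but their value gradients are close. To see this, set

$$h(x)=u_i(z_t+x)-u_i(\bar y_t+x).$$

Lemma 1b) and (12) give $|h(x)|\le C\tau\delta$ for $\|x\|\le1$, and $\|\nabla^2h\|\le C_0$. Taylor's formula along a step of length $\sqrt\delta$ in the direction of $\nabla h(0)$ gives $\sqrt\delta\,\|\nabla h(0)\|\le C(1+\tau)\delta$. That is,

$$\|\nabla u_i(z_t)-\nabla u_i(\bar y_t)\|\le C(1+\tau)\sqrt\delta.$$

Consequently, $\bar y_t$ is an Euler scheme for the bounded Lipschitz field $\sum_i\Lambda_i\nabla u_i=(\nabla_jU_j)_j$. Its drift error is at most $C((1+\tau)\sqrt\delta+\alpha)$, and its martingale increments are bounded by $C_0\alpha$. Doob's inequality bounds the expected maximum of the martingale by $C_0\sqrt{\alpha\tau}$. The discrete Grönwall inequality gives

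$$\mathbb E\max_{t\le T}\|\bar y_t-y(\alpha t)\|\le Ce^{C\tau}(\sqrt\delta+\sqrt\alpha).$$

The outputs are $L$-Lipschitz in the weights, which completes the proof. ∎

### 7.4. Proof of Theorem 3

By (3), Lemma 1 and Taylor's formula,

$$\mathbb E_tW(z_{t+1})\ge W(z_t)+\alpha\sum_i\nabla W^\top K_i\nabla u_i-C\alpha^2,$$

with gradients evaluated at $z_t$. They all lie in $C_0\mathcal B(\mathcal T_\varrho)$. By (4), replacing each $K_i$ by $\Lambda_i$ costs at most $C\alpha\delta$.

By (5), $\sum_i\Lambda_i\nabla u_i=\nabla W+e$, where $\|e\|\le C_0(1-g)H$. Also

$$\langle\nabla W,\nabla W+e\rangle\ge\tfrac12\|\nabla W\|^2-\tfrac12\|e\|^2.$$

Take expectations and sum over $t<T$. Since $\sup W-W(0)\le C_0$, this proves (6). ∎

### 7.5. Proof of Corollary 1

We use the barrier argument of [17]. Agent $j$ adds the gradient of its barrier, evaluated at its estimate, to $d_{j,t}$. Each barrier is nonpositive. Its initial value, gradient and Hessian are polynomially bounded in $|\mathcal S|$ and $A$. The set $\mathcal T_\infty$ consists of the active coordinate vectors, so the barrier gradient lies in a polynomial multiple of $\mathcal B(\mathcal T_\infty)$. The proof of Theorem 3 therefore applies, with polynomially larger constants, to

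$$\widetilde W=W+\eta\sum_j\kappa_j\sum_{s,a}\log\pi_j(a\mid s).$$

Choose the parameters so that the right side of (6) is at most $p(\eta\kappa_{\min}/2)^2$. By Theorem 1 and Markov's inequality, the selected iterate satisfies $\|\nabla\widetilde W\|\le\eta\kappa_{\min}/2$ with probability at least $1-2p$.

Consider such an iterate. Let $\mathrm{Adv}(s,a)$ be its advantage function for the reward $\sum_i\kappa_ir_i$. Let $\mathrm{Adv}_j(s,a_j)$ be the average of this function over the other agents' actions. Put $o(s)=\sum_t\gamma^t\mathbb P(s_t=s)\ge\mu_{\min}$. Then

$$\frac{\partial\widetilde W}{\partial z_j(s,a_j)}=o(s)\pi_j(a_j|s)\mathrm{Adv}_j(s,a_j)+\eta\kappa_j\big(1-A\pi_j(a_j|s)\big).$$

The left side is at most $\eta\kappa_j$. Rearranging and dividing by $o(s)\pi_j(a_j|s)>0$ gives

$$\mathrm{Adv}_j(s,a_j)\le\eta\kappa_jA/\mu_{\min}=\kappa_j\varepsilon(1-\gamma).$$

The welfare gain of any other joint policy equals $\mathbb E\sum_t\gamma^t\mathrm{Adv}(s_t,a_t)$, with the expectation taken under that policy. If only agent $j$ changes, we may replace $\mathrm{Adv}$ by $\mathrm{Adv}_j$, which proves a).

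In an additive game, the action value is a sum of functions of the individual actions. Hence $\mathrm{Adv}(s,a)=\sum_j\mathrm{Adv}_j(s,a_j)\le\varepsilon(1-\gamma)$, which proves b). ∎

### 7.6. Proof of Theorem 4

Regard the values as functions of the active coordinates $x\in\mathbb R^{Nm}$. Let $\bar K_i$ be the corresponding principal submatrix of $K_i$, and put $\zeta=\max_i\|\bar K_i-\kappa_iI\|$. Apply Theorem 1 with $p=1/M$ and with $\mathcal T$ the unit ball of the first $m$ coordinates. Together with (5), it gives $\zeta\le2(1-g)H+C\delta$, where $\delta\to0$ as $M\to\infty$. It is thus enough to prove the conclusions when $\zeta$ is below a positive threshold that does not depend on $g$ or $M$. We take this threshold to be at most $\lambda$.

By (3) and Lemma 1,

$$x_{t+1}=x_t+\alpha_t\big(f(x_t)+n_t+O(C\alpha_t)\big),\qquad f(x)=\sum_i\bar K_i\nabla u_i(x)-\lambda x,\tag{13}$$

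where the $n_t$ are bounded martingale differences. Put $\Phi(x)=W(x)-\lambda\|x\|^2/2$. The field $f-\nabla\Phi$ and its derivative are bounded by $C_0\zeta$. The iterates, the zeros of $f$ and the critical points of $\Phi$ all lie in a fixed closed ball $\mathcal X$ of radius $C_0/\lambda$.

*Step 1: an exact Lyapunov function.* Let $\bar W(y)$ be the welfare when the base models have weights $y=x^0+x$. Critical points of $\Phi$ correspond to solutions of

$$y-\nabla\bar W(y)/\lambda=x^0.$$

The left side is a $C^1$ map of $\mathbb R^{Nm}$ to itself. By Sard's theorem, for almost every $x^0$ all critical points are nondegenerate. They then form a finite set $\{c_l\}$, which is nonempty because $\Phi$ attains its maximum. In the rest of this step, constants may depend on $\Phi$ but not on $\zeta$, $g$ or $M$.

For small $\zeta$, the map $x\mapsto x-\nabla^2\Phi(c_l)^{-1}f(x)$ is a $1/2$-contraction of a fixed small ball around $c_l$ into itself. Its fixed point $c_l'$ is a zero of $f$, and $\|c'_l-c_l\|=O(\zeta)$. The contraction property bounds $\|f(x)\|$ below by a constant multiple of $\|x-c_l'\|$ on that ball. On the rest of $\mathcal X$, the norm of $\nabla\Phi$ is bounded away from zero. Hence there is $b>0$ with

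$$\|f(x)\|\ge b\min_l\|x-c_l'\|\qquad(x\in\mathcal X).\tag{14}$$

Fix smooth functions $\varphi_l$ with disjoint compact supports, each equal to one near $c_l$. Define

$$\Psi(x)=\Phi(x)-\sum_l\varphi_l(x)\,\langle\nabla\Phi(c_l'),x-c_l'\rangle.$$

Since $\nabla\Phi(c_l')=O(\zeta)$, the correction has $C^2$ norm $O(\zeta)$, which we may take to be at most one. The field $\nabla\Psi-f$ is $O(\zeta)$-Lipschitz and vanishes at every $c_l'$. By (14), its norm on $\mathcal X$ is at most $\|f\|/2$ when $\zeta$ is small. Therefore

$$\langle\nabla\Psi,f\rangle\ge\tfrac12\|f\|^2\quad\text{on }\mathcal X.$$

*Step 2: convergence.* Taylor's formula and (13) give

$$\mathbb E_t\Psi(x_{t+1})\ge\Psi(x_t)+\tfrac12\alpha_t\|f(x_t)\|^2-C\alpha_t^2.\tag{15}$$

Since $\Psi$ is bounded on $\mathcal X$, we have $\sum_t\alpha_t\|f(x_t)\|^2<\infty$ almost surely. The martingale $\sum_t\alpha_tn_t$ also converges almost surely. It follows that

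$$\|x_{t'}-x_t\|\le C\sum_{n=t}^{t'-1}\alpha_n+o(1)$$

as $t\to\infty$, uniformly in $t'>t$.

Suppose that $\|f(x_t)\|>2\epsilon$ infinitely often, for some $\epsilon>0$. Since $f$ is Lipschitz, $\|f\|$ then exceeds $\epsilon$ throughout infinitely many disjoint intervals whose step sizes sum to at least a fixed positive amount. This contradicts summability, so $f(x_t)\to0$. The steps tend to zero and the $c'_l$ are finitely many, so (14) forces $x_t$ to converge to one of them, say $x^*$.

The parameter update now reads

$$\theta_{i,t+1}=(1-\lambda\alpha_t)\theta_{i,t}+\alpha_t\big(J_i^\top\nabla u_i(x^*)+o(1)+n'_{i,t}\big),$$

where the gradient is padded with zeros and $\sum_t\alpha_tn'_{i,t}$ converges almost surely. Since $\sum_t\alpha_t=\infty$, this linear recursion converges to $\theta_i^*=J_i^\top\nabla u_i(x^*)/\lambda$. This is (7).

*Step 3: welfare at the limit.* Summing (15) and using bounded convergence gives $\mathbb E\Psi(x^*)\ge\Psi(0)-C\alpha^2$. We have $|\Psi-\Phi|\le1$ and $|W|\le C_0$. Hence $\lambda\,\mathbb E\|x^*\|^2\le C_0$ when $\alpha\le1/C$. Finally, $f(x^*)=0$ implies

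$$\|\nabla W(x^*)\|\le\lambda\|x^*\|+C_0\zeta.$$

Squaring and using $\zeta\le\lambda\le1$ gives $\mathbb E\|\nabla W(x^*)\|^2\le C_0\lambda$. ∎
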